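# Finding salient feature groups of any bounded model with a nearly optimal number of evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract** The baseline group Shapley value scores a set of features jointly, and an explanation should report a set of nearly the highest score. We determine how many model evaluations this search requires. Take any model with $d$ features and outputs in $[0,1]$, a size limit $t\ge2$, and an additive error $\varepsilon\le1/4$. We show that about
$$(2/\varepsilon)^t+\varepsilon^{-2}\log d$$
evaluations suffice for a randomized algorithm, and are necessary once $d$ exceeds a constant times $(t/\varepsilon)^3$. The two bounds differ by a factor polynomial in $t$ and $\log(1/\varepsilon)$. The algorithm uses three rounds of evaluations and $(t/\varepsilon)^{O(t)}d\log d$ further time, and it assumes no sparsity, monotonicity or tree structure. It rests on two dimension-free theorems. Few small groups depend substantially on all of their members, and the values of small groups survive a random merging of the features. For large groups, even a tree structure does not help: on one decision tree of logarithmic depth, it is NP-hard to tell whether the best value is close to 1 or close to 0.

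**Keywords** interpretability, Shapley value, feature groups, query complexity, decision tree

## 1 Introduction

A prediction often depends on several features acting together, and a ranking of single features can miss this. A useful explanation should then name a small group of features that jointly matters most.

Shapley values provide a standard language for such questions. Lundberg and Lee [2] used them to unify attributions to single features, and Lundberg et al. [3] computed them on trees. Marichal et al. [4] and Flores et al. [5] studied the generalized Shapley value of a coalition. Jullum et al. [6] explained predictions through groups fixed in advance.

Xu et al. [1] combined the generalized value with a baseline instance, and called the result the BGShapvalue. They compute the value of a *given* group on a tree in polynomial time. Their goal, however, is the *salient feature group*, the group of largest value, and for this they use a greedy heuristic without a guarantee. They leave better search algorithms, and extensions to models such as deep forests, to future work.

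There are about $d^t$ groups of size $t$, and their values are in general neither monotone nor submodular. We show that the dimension nevertheless plays almost no role in the number of evaluations. Our contributions, for models with outputs in $[0,1]$ and additive error $\varepsilon\le 1/4$, are as follows.

- **An algorithm for every bounded model (Theorem 1).** A nearly optimal group of size at most $t$ can be found with $(2/\varepsilon)^t+\varepsilon^{-2}\log d$ evaluations, up to factors polynomial in $t$ and $\log(1/\varepsilon)$. The optimal value can be estimated with a number of evaluations independent of $d$.
- **Matching lower bounds (Theorem 4).** When $d$ exceeds a constant times $(t/\varepsilon)^3$, both terms are necessary, including the base $2/\varepsilon$. A method that chooses all evaluations in advance must essentially pay the product $(2/\varepsilon)^t\log d$. These bounds are unconditional.
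- **Two structural theorems (Theorems 2 and 3).** At most $(8t/\varepsilon+96/\varepsilon^3)^t$ groups of size $t$ lose at least $\varepsilon$ whenever a member is deleted. Moreover, merging the features at random into $(t/\varepsilon)^{O(t)}$ buckets approximately preserves, with high probability, the values attained by groups of size at most $t$.
- **Hardness for large groups (Theorem 5).** Unless P = NP, no polynomial-time algorithm achieves any fixed additive error below 1 on a single decision tree. This holds without a size limit, and at the size $\lceil0.3d\rceil$ used in the experiments of [1].

Section 2 states the problem and the main theorem. Section 3 proves the structural theorems, and Section 4 turns them into an algorithm. Section 5 discusses earlier work, Section 6 proves the lower bounds, and Section 7 closes with open questions.

## 2 Salient feature groups

Write $[d]=\{1,\dots,d\}$, and write $\mathbb I[\cdot]$ for an indicator. Given a model $f$ with outputs in $[0,1]$, a target $\boldsymbol x^*$ and a baseline $\boldsymbol x'$, let $v(S)$ be the output of $f$ on the instance that agrees with $\boldsymbol x^*$ on $S$ and with $\boldsymbol x'$ elsewhere. The BGShapvalue [1] of $T\subseteq[d]$ is
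$$\phi_v(T)=\sum_{S\subseteq[d]\setminus T}\frac{|S|!\,(d-|T|-|S|)!}{(d-|T|+1)!}\big(v(S\cup T)-v(S)\big).\tag{1}$$

Our upper bounds hold for every $v:2^{[d]}\to[0,1]$. They also allow an *evaluation* at $S$ to return an independent random number in $[0,1]$ with mean $v(S)$. This covers averages over several baselines and baselines drawn from a distribution.

Put $\mathrm{OPT}_t=\max_{|T|\le t}\phi_v(T)$. A group $T$ is *$\varepsilon$-optimal* if $|T|\le t$ and $\phi_v(T)\ge\mathrm{OPT}_t-\varepsilon$. Running times count arithmetic and random sampling at unit cost, and exclude time spent inside the model.

**Theorem 1** Let $2\le t\le d$ and $0<\varepsilon\le1/4$. There is an algorithm that, for every $v:2^{[d]}\to[0,1]$, returns an $\varepsilon$-optimal group with probability at least $2/3$. It makes
$$O\!\left(t^7\log^4(t/\varepsilon)\,(2/\varepsilon)^t+t^5\varepsilon^{-2}\log d\right)\tag{2}$$
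evaluations in three rounds, and takes time $(t/\varepsilon)^{O(t)}d\log d$. The first term of Eq. (2) alone suffices to estimate $\mathrm{OPT}_t$ within $\varepsilon$ with the same probability.

The proof is in Section 4. We first put the values in a convenient form.

Let $X_p$ contain each feature independently with probability $p$. As in Owen's formula [7], the beta integral gives
$$\phi_v(T)=\int_0^1\mathbb E\big[v(X_p\cup T)-v(X_p\setminus T)\big]dp=\int_0^1\mathbb E\,g(X_p\cup T)\,dp,\tag{3}$$
where $g(S)=v(S)-v([d]\setminus S)$. One evaluation of $g$ costs two evaluations of $v$.

Call any set function with values in $[-1,1]$ a *game*. Fix $0<\delta\le\eta\le1/4$ and put $I=[\eta,1-\delta]$. For a game $g$, define
$$\Psi_g(T)=\int_I\mathbb E\,g(X_p\cup T)\,dp,\qquad g_C(S)=g(S\cup C).$$
The game of Eq. (3) satisfies
$$|\phi_v(T)-\Psi_g(T)|\le\eta+\delta.\tag{4}$$

Let $\chi_p(x)=(x-p)/\sqrt{p(1-p)}$. For $p\in I$ and $x\in[0,1]$, we have $|\chi_p(x)|\le|x-p|/\delta\le1/\delta$ and $\chi_p(1)^2\le1/\eta$. The $p$-biased Fourier expansion [8] is
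$$g(X)=\sum_S\hat g_p(S)\prod_{i\in S}\chi_p(\mathbb I[i\in X]).$$
Define
$$w_g(S)=\int_I\hat g_p(S)^2dp,\qquad a_g(S)=\int_I\hat g_p(S)\chi_p(1)^{|S|}dp.$$
Taking expectations, and using the Cauchy–Schwarz inequality and Parseval's identity, we obtain
$$\Psi_g(T)=\sum_{S\subseteq T}a_g(S),\qquad a_g(S)^2\le\eta^{-|S|}w_g(S),\qquad\sum_Sw_g(S)\le1.\tag{5}$$

The next lemma is a standard importance-sampling estimate in which every sample serves every group.

**Lemma 1** Suppose that $g$ has unbiased evaluations in $[-1,1]$. Put $\omega_1=\delta^{-2}$, and $\omega_s=\eta^{2-s}\delta^{-2}\ln^2(1/\eta)$ for $s\ge2$. For any $m$ groups of size at most $s$, one round of $O(\omega_s\log(2m/\beta))$ evaluations estimates all their values $\Psi_g$ within $\delta$, with probability at least $1-\beta$. The evaluated sets do not depend on which groups are considered.

**Proof** Let $W=\int_Ip^{-s/2}dp$. Draw $p\in I$ with density $p^{-s/2}/W$, and let $\tilde g$ be an evaluation at $X_p$. The variable
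$$Wp^{s/2-|T|}\,\mathbb I[T\subseteq X_p]\,\tilde g$$
has mean $\Psi_g(T)$ and magnitude at most $W\eta^{-s/2}$. Its second moment is at most $W\int_Ip^{s/2-|T|}dp\le W^2$.

By Bernstein's inequality, $O\big((W^2/\delta^2+W\eta^{-s/2}/\delta)\log(2m/\beta)\big)$ samples suffice. Finally, $W\le2$ for $s=1$, and $W\le\eta^{1-s/2}\ln(1/\eta)$ for $s\ge2$. □

## 3 Structure of group values

### 3.1 Counting essential groups

For $\gamma>0$, call $T$ *$\gamma$-essential* for $g$ if $\Psi_g(T)-\Psi_g(T\setminus\{i\})\ge\gamma$ for every $i\in T$.

**Theorem 2** For $s\ge1$, every game has at most $\kappa^s$ $\gamma$-essential groups of size $s$, where $\kappa=(s+3\gamma^{-2})/\eta$.

**Proof** Consider a random walk on groups. From $C$, it moves to $C\cup S$ with probability $w_{g_C}(S)$, for each nonempty $S$ disjoint from $C$. It stops with the remaining probability. This is well defined by Eq. (5).

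Fix a $\gamma$-essential group $T$ of size $s$. We claim that the walk started at any $C\subseteq T$ visits $T$ with probability at least $\kappa^{-|T\setminus C|}$. We use induction on $|T\setminus C|$, the case $C=T$ being clear.

For $C\ne T$, choose $i\in T\setminus C$, and let all sums below range over sets with $i\in S\subseteq T\setminus C$. Eq. (5) for $g_C$ gives
$$\gamma\le\Psi_g(T)-\Psi_g(T\setminus\{i\})=\sum_Sa_{g_C}(S).$$
By the Cauchy–Schwarz inequality,
$$\gamma^2\le\Big(\sum_Sw_{g_C}(S)\kappa^{|S|}\Big)\Big(\sum_S(\eta\kappa)^{-|S|}\Big).$$
The second factor is at most
$$\frac1{\eta\kappa}\Big(1+\frac1{\eta\kappa}\Big)^{s-1}\le\frac e{\eta\kappa}\le\gamma^2.$$
Hence the first factor is at least 1. By induction, the probability of visiting $T$ is at least
$$\sum_Sw_{g_C}(S)\,\kappa^{|S|-|T\setminus C|}\ge\kappa^{-|T\setminus C|}.$$
This proves the claim. The walk from $\emptyset$ visits at most one group of size $s$, so there are at most $\kappa^s$ choices of $T$. □

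Take $\eta=\delta=\varepsilon/8$ and $\gamma=\varepsilon/2$. By Eq. (4), at most $(8t/\varepsilon+96/\varepsilon^3)^t$ groups of size $t$ satisfy $\phi_v(T)-\phi_v(T\setminus\{i\})\ge\varepsilon$ for all $i\in T$.

### 3.2 Merging features at random

Throughout Sections 3.2 and 3.3, $B\ge(t/\delta)^{60}$ is an integer and $h:[d]\to\{0,\dots,B-1\}$ is a uniformly random map to *buckets*. Write $R_J=h^{-1}(J)$. Let $\mathcal J_B$ consist of the subsets of $[B-1]$ of size at most $t$, so that $|\mathcal J_B|\le B^t$.

The *merged game* on $[B-1]$ is
$$g^h(Y)=\mathbb E\,g(R_Y\cup W).$$
Here $u$ is uniform on $[0,1]$, and $W$ contains each feature of bucket 0 independently with probability $u$. One evaluation of $g$ gives an unbiased evaluation of $g^h$. Bucket 0 fills in the densities between multiples of $1/B$, at which an arbitrary model could otherwise behave quite differently.

We analyze $\Psi_{g^h}(J)$ and $\Psi_g(R_J)$ together. For $J\in\mathcal J_B$ and $y\in I$, define two kinds of *profile* $\theta:\{0,\dots,B-1\}\to[0,1]$, independent of $h$.

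- **Merged profile.** Draw a uniform $\lfloor By\rfloor$-subset $Y$ of $[B-1]$ containing $J$. Put $\theta(j)=\mathbb I[j\in Y]$ for $j\ge1$, and $\theta(0)=By-\lfloor By\rfloor$.
- **Flat profile.** Put $\theta=1$ on $J$, and $\theta=(By-|J|)/(B-|J|)$ elsewhere.

Both profiles average exactly $y$ over the buckets. Given $h$ and $\theta$, let $X$ contain each feature $i$ independently with probability $\theta(h(i))$, and put
$$A=\int_I\mathbb E[g(X)\mid h]\,dy.$$

**Lemma 2** For every $h$, the number $A$ is within $6B^{-1/3}$ of $\Psi_{g^h}(J)$ for the merged profile, and within $6B^{-1/3}$ of $\Psi_g(R_J)$ for the flat profile.

**Proof** For the flat profile, substitute $p=(By-|J|)/(B-|J|)$. Each endpoint of $I$ moves by at most $2t/B$, and $dy=(1-|J|/B)dp$. The error is at most $5t/B$.

For the merged profile, draw $p$ and $u$ independently and uniformly from $[0,1]$. Let $Y$ contain $J$, and each other element of $[B-1]$ independently with probability $p$. Then
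$$\Psi_{g^h}(J)=\mathbb E\big[\mathbb I[p\in I]\,g(R_Y\cup W)\big].$$
The size $|Y|$ is uniform on $\{|J|,\dots,B-1\}$, so $y=(|Y|+u)/B$ is uniform on $[|J|/B,1]$. Given $y$, the set $R_Y\cup W$ has the law of $X$. Replacing $\mathbb I[p\in I]$ by $\mathbb I[y\in I]$ therefore gives $AB/(B-|J|)$, which is within $t/B$ of $A$.

We also have $\mathbb E(y-p)^2\le((t+1)^2+B/4)/B^2\le1/B$. The two indicators can differ only if $p$ is within $B^{-1/3}$ of an endpoint of $I$, or if $|y-p|>B^{-1/3}$. This has probability at most $5B^{-1/3}$. □

Let $j\notin J\cup\{0\}$, and let $D$ be a set of $m$ other buckets, with $m+t+1\le B/2$. Both profiles satisfy
$$\big|\mathbb E[\theta(j)\mid\theta|_D]-y\big|\le2(m+t+1)/B.\tag{6}$$
Indeed, $\theta$ is deterministic on $J\cup\{0\}$, its total is $By$, and the buckets outside $D\cup J\cup\{0\}$ are conditionally exchangeable.

Expanding $g$ at bias $y$ gives $A=\sum_SZ_S$, where
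$$Z_S=\int_I\hat g_y(S)H_y(S)\,dy,\qquad H_y(S)=\mathbb E_\theta\prod_{i\in S}\chi_y\big(\theta(h(i))\big).\tag{7}$$
The variable $Z_S$ depends only on $h|_S$. Since $\theta$ averages $y$, averaging $Z_S$ over any single $h(i)$ with $i\in S$ gives zero. In particular, the $Z_S$ are orthogonal.

**Lemma 3** For either profile, any $m\ge1$, and any fixed family $\mathcal S$ of sets of size at least $m$,
$$\mathbb E_h\Big(\sum_{S\in\mathcal S}Z_S\Big)^2\le B^{-m/5}+2e^{-2\sqrt B}.$$

**Proof** Fix $y$, and let $\theta'$ be an independent copy of $\theta$. Then $\mathbb E_hH_y(S)^2=\mathbb E\rho^{|S|}$, where
$$\rho=\frac1B\sum_j\chi_y(\theta(j))\chi_y(\theta'(j))=\frac{\sum_j(\theta(j)-y)\theta'(j)}{By(1-y)}.$$
Since $B^{-1}\sum_j(\theta(j)-y)^2\le y(1-y)$, we always have $|\rho|\le1$.

Given $\theta'$, the mean of the last numerator has magnitude at most $3(t+1)$, by Eq. (6). For the flat profile, the numerator is deterministic. For the merged profile, Hoeffding's inequality for sampling without replacement [9] bounds the probability of a deviation above $B^{3/4}$ by $2e^{-2\sqrt B}$. Outside this event, $|\rho|\le2\delta^{-2}B^{-1/4}\le B^{-1/5}$.

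Thus $\mathbb E_hH_y(S)^2$ is at most the claimed bound whenever $|S|\ge m$. The lemma follows from orthogonality, from $Z_S^2\le\int_I\hat g_y(S)^2H_y(S)^2dy$, and from Eq. (5). □

It follows that polynomially many buckets preserve the value of one fixed group.

**Lemma 4** Fix $T$ with $|T|\le t$. With probability at least $1-9\delta^{-2}B^{-1/5}$, the map $h$ is injective and nonzero on $T$, and $|\Psi_{g^h}(h(T))-\Psi_g(T)|\le\delta$.

**Proof** The first requirement fails with probability at most $t^2/B$. Condition on a value of $h|_T$ that meets it, and put $J=h(T)$.

Since $T\subseteq R_J$, we have $\Psi_{g^h}(J)=\Psi_{(g_T)^h}(J)$. For fixed $J$, the latter does not depend on $h|_T$, so the conditioning does not change its law. In Eq. (7) for $g_T$, we have $Z_\emptyset=\Psi_g(T)$. By Lemma 3, the sum of the other terms exceeds $\delta/2$ in magnitude with probability at most $8\delta^{-2}B^{-1/5}$. The error in Lemma 2 is at most $\delta/2$. □

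### 3.3 Preserving all small groups at once

Lemma 4 does not exclude spurious groups of buckets. A bucket may contain arbitrarily many features, and could have a large value that no few of them explain. The next theorem rules this out. Its first part is an approximate form of the carrier property in [1].

**Theorem 3** There is an absolute constant $K$ with the following property. Let $0<\beta<1$ and $\Lambda=(t\ln B/\delta)^{Kt}$, and suppose that $B\ge\max\{(t/\delta)^{60},(\Lambda/\beta)^{12}\}$. Every game $g$ on $[d]$ has a set $U$ of at most $(\Lambda/\beta)^5$ features such that:

(i) $|\Psi_g(T)-\Psi_g(T\cap U)|\le\delta$ whenever $|T|\le t$.

(ii) With probability at least $1-\beta$, the map $h$ is injective and nonzero on $U$, and all $J\in\mathcal J_B$ satisfy
$$|\Psi_{g^h}(J)-\Psi_g(R_J\cap U)|\le\delta,\qquad|\Psi_g(R_J)-\Psi_g(R_J\cap U)|\le\delta.$$

**Proof** Put $r=5t+5$ and $\tau=(\beta/\Lambda)^4$. Define
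$$\iota_i=\sum_{S\ni i,\ |S|\le r}w_g(S),\qquad U=\{i:\iota_i>\tau\}.$$
Since $\sum_i\iota_i\le r$, we have $|U|\le r/\tau\le(\Lambda/\beta)^5$.

If $|T|\le t$, every $S\subseteq T$ with $S\not\subseteq U$ has $w_g(S)\le\tau$. By Eq. (5), the difference in (i) is at most $2^t\eta^{-t/2}\sqrt\tau\le\delta$ for large $K$.

For (ii), let $\pi$ range over the at most $2B^t$ choices of $J$ and of a kind of profile. We split each sum $A^\pi=\sum_SZ_S^\pi$ into three parts.

*Part 1: sets $S\subseteq U$.* The map $h$ is injective and nonzero on $U$ except with probability $|U|^2/B\le\beta/3$. Assume that it is, and put $C=R_J\cap U$.

At bias $y$, the Fourier terms inside $U$ sum to the conditional expectation of $g$ given the features in $U$. This function is bounded by 1, and its mean at $X_y\cup C$ is $\mathbb E\,g(X_y\cup C)$.

The set $X$ always contains $C$. Reveal the features of $U\setminus C$ one at a time. By Eq. (6), the laws of $X\cap U$ and $(X_y\cup C)\cap U$ are within total variation distance $2|U|(|U|+t+1)/B\le\delta/8$. Hence this part of $A^\pi$ is within $\delta/4$ of $\Psi_g(C)$, for every $\pi$.

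*Part 2: sets $S\not\subseteq U$ with $|S|>r$.* By Lemma 3, this part has second moment at most $2B^{-t-1}$ for each $\pi$. The probability that it exceeds $\delta/4$ in magnitude for some $\pi$ is at most $64/(B\delta^2)\le\beta/3$.

*Part 3: sets $S\not\subseteq U$ with $|S|\le r$.* Call this family $\mathcal S$. We use symmetrization [8, Section 10.4]. For any norm, any fixed vector $a$ and any centered random vector $F$,
$$\mathbb E\|a+F\|\le\mathbb E\|a+F-F'\|=\mathbb E\|a+\sigma(F-F')\|\le\mathbb E\|a+2\sigma F\|,$$
where $F'$ is an independent copy and $\sigma$ is an independent uniform sign. Apply this to $h(1),\dots,h(d)$ in turn, conditioning each time on all other variables. With independent uniform signs $\sigma_i$, we get
$$\mathbb E\max_\pi\Big|\sum_{S\in\mathcal S}Z_S^\pi\Big|\le\mathbb E\max_\pi\Big|\sum_{S\in\mathcal S}2^{|S|}Z_S^\pi\prod_{i\in S}\sigma_i\Big|.$$

Bonami's inequality [8, Chapter 9] states that $\|P\|_q\le(q-1)^{r/2}\|P\|_2$ for $q\ge2$ and every polynomial $P$ of degree at most $r$ in uniform signs. Take $q=\ln(2B^t)$, condition on $h$, and bound the maximum by the $\ell_q$ norm. This gives
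$$\mathbb E\max_\pi\Big|\sum_{S\in\mathcal S}Z_S^\pi\Big|\le e(4q)^{r/2}\sqrt{\mathbb E_hV},\qquad V=\max_\pi\sum_{S\in\mathcal S}(Z_S^\pi)^2.\tag{8}$$

To bound $V$, fix an element $i(S)\in S\setminus U$ for each $S\in\mathcal S$. We have $(Z_S^\pi)^2\le w_g(S)\sup_yH_y(S)^2$, and always $|H_y(S)|\le\delta^{-r}$.

Suppose that $h$ is injective on $S$ and $h(i(S))\notin J\cup\{0\}$. Conditioning on $\theta$ at the other buckets of $h(S)$ and using Eq. (6) then gives $|H_y(S)|\le\delta^{-r}\cdot4r/B$. Therefore
$$V\le\delta^{-2r}\big((t+1)\ell+\Delta+16r^2/B^2\big),$$
where
$$\ell=\max_j\sum_{i\notin U,\ h(i)=j}\iota_i,\qquad\Delta=\sum_{|S|\le r}w_g(S)\,\mathbb I[h\text{ is not injective on }S].$$
Neither quantity depends on $J$.

Since $B\ge r/\tau$, we have $\mathbb E\Delta\le r^2/B\le r\tau$. Bounding $\ell^2$ by the sum of squares over all buckets gives
$$\mathbb E\ell^2\le\sum_{i\notin U}\iota_i^2+r^2/B\le2r\tau.$$
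Thus $\mathbb EV\le25r^2\delta^{-2r}\sqrt\tau$. For large $K$, the bound in Eq. (8) is at most
$$5er(4q)^{r/2}\delta^{-r}\beta/\Lambda\le\delta\beta/12.$$
By Markov's inequality, this part exceeds $\delta/4$ in magnitude for some $\pi$ with probability at most $\beta/3$.

Outside the three bad events, every $A^\pi$ is within $3\delta/4$ of $\Psi_g(R_J\cap U)$. Lemma 2 completes the proof, since $6B^{-1/3}\le\delta/4$. □

The theorem also applies to untruncated values. Put $v^h(Y)=\mathbb E\,v(R_Y\cup W)$. The complement of $W$ in bucket 0 has the same law as $W$, so the game that Eq. (3) associates with $v^h$ is $g^h$. Taking $\eta=\delta$, the event in (ii) gives
$$|\phi_{v^h}(J)-\phi_v(R_J\cap U)|\le5\delta\quad\text{for all }J\in\mathcal J_B.$$
For constant $\beta$, this needs only $B=(t/\delta)^{O(t)}$ buckets, whatever the value of $d$.

## 4 Our HashGroup approach

The heuristic of [1] keeps a list of groups and increases their size. We keep a list of groups of buckets and increase the resolution. Theorem 2 keeps this list short. Theorem 3 lets us stop at a resolution independent of $d$, after which the features can be recovered separately.

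### 4.1 The algorithm

Let $g$ be the game of Eq. (3), and set
$$\eta=\frac{t\varepsilon}{2(t+1)},\qquad\delta=\frac{\varepsilon}{16(t+1)^2}.\tag{9}$$
Let $B_0$ be the least power of two that is at least $(t/\delta)^{60}$. Let $B\ge B_0$ be the least power of two with $B\ge(20\Lambda)^{72}$, where $\Lambda=(t\ln B/\delta)^{Kt}$. Then $\log B=O(t\log(t/\varepsilon))$.

Every estimate below uses Lemma 1 with accuracy $\delta$. The confidence parameters are chosen so that all estimates are accurate with probability at least $19/20$.

**Algorithm 1** HashGroup

1. **Select buckets.** Draw $h:[d]\to\{0,\dots,B-1\}$. For $b=B_0,2B_0,\dots,B$, put $h_b=h\bmod b$ and form a list $\mathcal L_b$ as follows.
   - For $b=B_0$, all members of $\mathcal J_b$ are candidates. For larger $b$, the candidates are the members that reduction modulo $b/2$ maps bijectively onto a member of $\mathcal L_{b/2}$.
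   - Estimate $\Psi_{g^{h_b}}$ on the candidates and on their one-element deletions.
   - Keep a candidate if every deletion lowers the estimate by at least $12\delta$.

   Let $J^*$ be the member of $\mathcal L_B$ with the largest estimate.
2. **Locate features.** For each $j\in J^*$, put $P_j=R_{J^*\setminus\{j\}}$. Estimate $\Psi_{g_{P_j}}$ on $\emptyset$ and on all singletons. Put $i$ in a set $F$ if, for some $j$, the estimate for $\{i\}$ exceeds that for $\emptyset$ by at least $3\delta$.
3. **Select the group.** Estimate $\Psi_g$ on all subsets of $F$ of size at most $t$, and return the one with the largest estimate.

The algorithm aborts if a list exceeds the size bound proved in Section 4.3.

### 4.2 Correctness

Apply Theorem 3 to $g$ with $\beta=1/20$. This gives $U$ with $|U|\le(20\Lambda)^5$. For each $c\in U$, apply it to $g_{\{c\}}$ with $\beta=(20\Lambda)^{-5}/20$. This gives $U_c$ with $|U_c|\le(20\Lambda)^{30}$. Our choice of $B$ permits all these applications. The set $U'=U\cup\bigcup_cU_c$ has at most $2(20\Lambda)^{35}$ elements.

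Let $\Psi^*=\max_{|T|\le t}\Psi_g(T)$, and let $T^\circ$ maximize $\Psi_g(T)-16\delta|T|$ over $|T|\le t$. Then $T^\circ$ is $16\delta$-essential, and
$$\Psi_g(T^\circ)\ge\Psi^*-16t\delta.\tag{10}$$

Each of the following five events fails with probability at most $1/20$:

- Theorem 3(ii) holds for $g$.
- Theorem 3(ii) holds for all the games $g_{\{c\}}$ with $c\in U$.
- The map $h$ is injective on $U'$.
- The conclusion of Lemma 4 holds for $T^\circ$ and its one-element deletions, under every $h_b$.
- All estimates are accurate.

For the fourth event, the failure probabilities sum to at most $9(t+1)\delta^{-2}\sum_bb^{-1/5}\le72(t+1)\delta^{-2}B_0^{-1/5}$. Assume from now on that all five events hold.

*Step 1.* At every level, each deletion from $h_b(T^\circ)$ lowers the estimate by at least $16\delta-4\delta$. By induction, $h_b(T^\circ)\in\mathcal L_b$ for all $b$.

Let $\widehat\Psi$ be the estimate of $J^*$, and put $C=R_{J^*}\cap U$. Then $|C|\le t$, and
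$$\Psi_g(T^\circ)-2\delta\le\widehat\Psi\le\Psi_g(C)+2\delta.\tag{11}$$
For each $j\in J^*$, the rule for keeping candidates and Theorem 3(ii) give
$$\Psi_g(C)-\Psi_g(C\setminus R_{\{j\}})\ge8\delta.\tag{12}$$
Hence every bucket of $J^*$ contains an element of $U$. That element is the only element of $U'$ in the bucket.

*Step 2.* Fix $c\in C$ and put $j=h(c)$. By the last observation, $P_j\cap U_c=(C\setminus\{c\})\cap U_c$. Parts (ii) and (i) of Theorem 3 for $g_{\{c\}}$ therefore give
$$|\Psi_g(P_j\cup\{c\})-\Psi_g(C)|\le2\delta.$$
Part (ii) for $g$ gives $|\Psi_g(P_j)-\Psi_g(C\setminus\{c\})|\le\delta$. Together with Eq. (12), these show that
$$\Psi_{g_{P_j}}(\{c\})-\Psi_{g_{P_j}}(\emptyset)\ge5\delta.$$
The estimated difference is at least $3\delta$, so $C\subseteq F$.

*Step 3.* The output $T$ satisfies $\Psi_g(T)\ge\Psi_g(C)-2\delta$. By Eqs. (4), (10) and (11),
$$\phi_v(T)\ge\mathrm{OPT}_t-2\eta-(16t+8)\delta.\tag{13}$$
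Eq. (9) gives $2\eta+16(t+1)\delta=\varepsilon$, so $T$ is $\varepsilon$-optimal. The same equations show that $|\widehat\Psi-\mathrm{OPT}_t|\le\eta+(16t+3)\delta\le\varepsilon$, and $\widehat\Psi$ is known after Step 1.

### 4.3 Evaluations and running time

Eq. (9) gives $\eta^{-t}\le e(2/\varepsilon)^t$ and $\eta/\delta=8t(t+1)$. Hence
$$\omega_t=O\big(t^4(2/\varepsilon)^t\log^2(1/\varepsilon)\big).$$

At each level of Step 1, we draw enough samples for all of $\mathcal J_b$, although we compute only the estimates that we need. The samples do not depend on the lists, so Step 1 is a single round. It uses $O(\omega_t\,t\log^2B)$ evaluations, which is the first term of Eq. (2). Step 2 applies Lemma 1 with $s=1$ at most $t$ times, and uses $O(t\delta^{-2}\log d)$ evaluations. This is the second term.

When the estimates are accurate, every member of $\mathcal L_b$ is $10\delta$-essential for $g^{h_b}$. Theorem 2 gives
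$$|\mathcal L_b|\le2\big((t+\delta^{-2})/\eta\big)^t.$$
There are at most $B_0^t$ initial candidates, and each member of a list produces at most $2^t$ candidates at the next level.

Every feature selected for $j$ in Step 2 has $a_{g_{P_j}}(\{i\})\ge\delta$. By Eq. (5), there are at most $\delta^{-3}$ such features, so $|F|\le t\delta^{-3}$. Step 3 therefore uses $O(\omega_t\,t\log(t/\varepsilon))$ evaluations.

Steps 1 and 3 thus handle $(t/\varepsilon)^{O(t)}$ groups. Preparing an evaluation takes time $O(d+B)$, and processing one in Step 2 takes time $O(d)$. The total time is $(t/\varepsilon)^{O(t)}d\log d$. This completes the proof of Theorem 1. □

**Remark** The bounds for finding a group also hold if both the output and its competitors must have size exactly $t$. If $d-t<100t^2/\delta^3$, apply Lemma 1 to all groups of size $t$. Otherwise, pad the output with uniformly random new features. By Eq. (5), each addition changes $\Psi_g$ by at most $(\eta(d-t))^{-1/2}$ in expected magnitude. The total change exceeds $2\delta$ with probability at most $1/20$. Both Eq. (13) and the failure probability have room for this loss.

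## 5 Related work

On maximizing group Shapley values, Xu et al. [1] give the heuristic described above. Becker et al. [10] study influence games on networks. They obtain a multiplicative ratio close to $(1-1/e)/t$, and prove hardness under the Gap Exponential Time Hypothesis. Our guarantee is additive, and it applies to every bounded game.

On black-box attribution, Kariyappa et al. [11] identify the features with the largest individual Shapley values, which is a different objective from a joint value. Jia et al. [12] reuse samples across individual values, an idea that Lemma 1 follows. Kang et al. [13,14] use group testing and coding to recover interactions, and rely on sparsity of the Möbius or Fourier transform. We assume no sparsity.

Blanc et al. [15] find approximate sufficient reasons for black boxes, allowing them to be larger than optimal. Closest in spirit to our algorithm, Koriche and Bounia [16] find nearly optimal global explanations of bounded size, building on Gopalan et al. [17]. Their objective is Fourier energy under one product distribution, and their query bound grows at least linearly with $d$. We know of no earlier matching bounds for black-box maximization of the group Shapley value.

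Several of our tools have precedents. Random partitions of coordinates are standard in junta testing [18]. De et al. [19] and Iyer et al. [20] estimate the distance to juntas with a number of queries independent of the dimension. The latter also grow a set by sampling from Fourier weights, and the second-moment reasoning behind Theorem 2 is related to [21]. Refining a short list of candidates follows the pattern of Kushilevitz and Mansour [22].

On hardness, Kozachinskiy [23] proves a gap between nearly 0 and nearly 1 for probabilistic sufficient reasons on trees, assuming that SAT has no quasi-polynomial algorithm. Like that reduction, Theorem 5 lets the top of a tree select constraints. We protect the selection with an extractor for bit-fixing sources, in the sense of [24]. This keeps the reduction polynomial and works across the biases in Eq. (3).

## 6 Lower bounds

In this section, features are binary, $\boldsymbol x^*=(1,\dots,1)$ and $\boldsymbol x'=(0,\dots,0)$. We identify $f$ with $v$, and evaluations are exact.

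### 6.1 Number of evaluations

**Theorem 4** There is an absolute constant $K'$ with the following property. Let $t\ge2$, $0<\varepsilon\le1/4$ and $d\ge(K't/\varepsilon)^3$. Suppose that an algorithm accesses the model through at most $N$ evaluations, and returns an $\varepsilon$-optimal group with probability at least $2/3$ for every $v:2^{[d]}\to[0,1]$. Then
$$N=\Omega\big((2/\varepsilon)^t+\varepsilon^{-2}\log d\big).$$
If all evaluations are chosen in advance, then also
$$N=\Omega\left(\frac{(2/\varepsilon)^t\log d}{t\log(1/\varepsilon)}\right).$$

**Proof** We use Fano's inequality in the following form. If an event has probability at least $a$ under the joint law of two variables, and at most $b$ under the product of their marginals, then their mutual information is at least $a\ln(1/b)-\ln2$.

*The term $(2/\varepsilon)^t$.* Put $\gamma=(1+1/t)\varepsilon/2$ and $k=\lfloor\gamma d\rfloor$. Let $v_0(S)$ equal 0 for $|S|\le k$, equal 1 for $|S|\ge d-k$, and equal $1/2$ otherwise. Draw a uniform $t$-set $T^*$, and let $v=v_0+v_1$, where
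$$v_1(S)=\mathbb I[|S|\le k,\ T^*\subseteq S]-\mathbb I[|S|\ge d-k,\ T^*\cap S=\emptyset].$$
Then $v$ takes values in $[0,1]$.

In Eq. (1), every size $|S|$ has the same total weight. Telescoping gives $\phi_{v_0}(T)=|T|/(d-|T|+1)$ for $|T|\le t$, which is largest at size $t$. Also
$$\phi_{v_1}(T^*)=\frac{2(k-t+1)}{d-t+1}\ge2\gamma-\frac{2t}d>\varepsilon.$$
If $T\cap T^*=\emptyset$, then $v_1(S\cup T)\le v_1(S)$ for all $S$, so $\phi_{v_1}(T)\le0$. Hence every $\varepsilon$-optimal group meets $T^*$.

For a fixed $S$, we have $v_1(S)\ne0$ with probability at most $\gamma^t$. Couple the runs on $v$ and $v_0$. They differ with probability at most $N\gamma^t$, and the output on $v_0$ meets $T^*$ with probability at most $t^2/d\le1/6$. Therefore $N\ge\gamma^{-t}/2\ge(2/\varepsilon)^t/(2e)$.

*Evaluations chosen in advance.* Use the same models, and condition on the algorithm's coins. Each answer is determined by an event of probability at most $\gamma^t\le1/2$, so its entropy is at most $\gamma^t\ln(e\gamma^{-t})$. Fano's inequality gives
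$$N\gamma^t\ln(e\gamma^{-t})\ge\tfrac23\ln(d/t^2)-\ln2,$$
which proves the second assertion.

*The term $\varepsilon^{-2}\log d$.* Draw $i^*\in[d]$ uniformly. Fix a random table $v$ of independent bits, where $v(S)$ has mean $1/2+2\varepsilon\,\mathbb I[i^*\in S]$. Given $i^*$, the mean of $\phi_v(T)$ is $2\varepsilon\,\mathbb I[i^*\in T]$.

For $|T|\le t$, the squared coefficients of the bits in Eq. (1) sum to at most $2/(d-t+1)\le4/d$. By Hoeffding's inequality, all these values are within $\varepsilon/4$ of their means, except with probability $2(d+1)^te^{-\varepsilon^2d/32}\le1/20$. In that case every $\varepsilon$-optimal group contains $i^*$. The output therefore contains $i^*$ with probability at least $0.6$.

Given $i^*$ and the earlier answers, each new answer has relative entropy at most $16\varepsilon^2$ from a fair bit. By the chain rule, the mutual information between $i^*$ and the transcript is at most $16\varepsilon^2N$. Fano's inequality gives $16\varepsilon^2N\ge0.6\ln(d/t)-\ln2$. The larger of the two terms is at least half their sum, which completes the proof. □

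### 6.2 Large groups on a single tree

Theorem 4 leaves open whether an algorithm that can inspect a tree could handle large groups in polynomial time.

**Theorem 5** Fix $0<\varepsilon<1/2$. Given one decision tree $f:\{0,1\}^d\to\{0,1\}$ of depth $O_\varepsilon(\log d)$, it is NP-hard to distinguish between these cases:

(a) Some group of size $\lceil0.3d\rceil$ has value at least $1-\varepsilon$.

(b) Every group, of any size, has value at most $\varepsilon$.

**Proof** Put $\alpha=\varepsilon/9$ and $\zeta=\alpha^3/16$. Consider $M$ equations $z_iz_jz_k=s_e$ in variables $z\in\{\pm1\}^n$, each on three distinct variables. Håstad [25] proved that, for every fixed $\zeta>0$, it is NP-hard to distinguish systems in which a fraction $1-\zeta$ can be satisfied from those in which at most $1/2+\zeta$ can.

Let $P(z)$ be the average of the terms $s_ez_iz_jz_k$. In the first case, $P(z^*)\ge1-2\zeta$ for some $z^*\in\{\pm1\}^n$. In the second, $P\le2\zeta$ on all of $[-1,1]^n$, by multilinearity.

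*The tree.* Choose a constant $m$ with $\exp(-m\alpha^6/128)\le\alpha$. For $l\in[m]$ and $i\in[n]$, create features $x^l_{i,+1}$ and $x^l_{i,-1}$, and write $z_i^l=x^l_{i,+1}-x^l_{i,-1}$. Add $L=O_\varepsilon(\log M)$ *address* features, with the map of Proposition 1 below.

The tree reads the address, and outputs 0 if fewer than $\alpha L/2$ of its bits are zero. Otherwise, the address selects equations $e_1,\dots,e_m$. The tree reads $6m$ more features to evaluate the term of each $e_l$ at $z^l$. It outputs 1 exactly when the average of these terms is at least $\alpha^3/4$. Its depth is $L+6m$, so it can be built in polynomial time.

Suppose that the non-address features are independent, and that the equations are uniform and independent of them. Then the $m$ terms are independent, lie in $[-1,1]$, and have means $P(\mathbb Ez^l)$. By Hoeffding's inequality, their average deviates from its mean by $\alpha^3/8$ or more in a given direction with probability at most $\alpha$.

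*The second case implies (b).* Fix any $T$ and $p\in[\alpha,1-\alpha]$. If fewer than $\alpha L/2$ address features lie outside $T$, then $f(X_p\cup T)=0$. Otherwise, the selected equations are within total variation distance $\alpha$ of uniform. Since $P\le\alpha^3/8$, we get $\mathbb Ef(X_p\cup T)\le2\alpha$. Eq. (3) and $f\ge0$ now give $\phi_f(T)\le4\alpha\le\varepsilon$.

*The first case implies (a).* Let $T$ consist of the features $x^l_{i,z_i^*}$, and let $p\in[\alpha,1-\alpha]$.

Under $X_p\cup T$, we have $\mathbb Ez^l=(1-p)z^*$, so $P(\mathbb Ez^l)\ge\alpha^3/2$. The address has too few zeros with probability at most $\alpha$. Thus $\mathbb Ef(X_p\cup T)\ge1-3\alpha$.

Under $X_p\setminus T$, we have $\mathbb Ez^l=-pz^*$, so $P(\mathbb Ez^l)\le0$. Thus $\mathbb Ef(X_p\setminus T)\le2\alpha$. By Eq. (3),
$$\phi_f(T)\ge(1-2\alpha)(1-5\alpha)-2\alpha\ge1-\varepsilon.$$

Finally, add unused features until $d=10(L+2mn+M)$, and pad $T$ with them to size $\lceil0.3d\rceil$. By Eq. (3), unused features change no value. □

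**Proposition 1** Fix $0<\alpha<1/2$ and an integer $m\ge1$. Given $M\ge2$, one can construct in time polynomial in $M$ a map $\{0,1\}^L\to[M]^m$, with $L=O_{\alpha,m}(\log M)$, such that the following hold for all $p\in[\alpha,1-\alpha]$.

- If at least $\alpha L/2$ input bits are independent Bernoulli($p$) variables and the others are fixed, then the output is within total variation distance $\alpha$ of uniform.
- Among $L$ independent Bernoulli($p$) bits, fewer than $\alpha L/2$ are zero with probability at most $\alpha$.

**Proof** Fix a prime $Q\ge12/\alpha$, and let $k$ be least with $Q^k\ge2M^m/\alpha$. Put $L=Ck$ for a sufficiently large constant $C$. The second property follows from Hoeffding's inequality.

For nonzero $\xi\in\mathbb F_Q^k$, let $n_\xi$ count the vectors chosen so far that are orthogonal to $\xi$. Choose $a_1,\dots,a_L\in\mathbb F_Q^k$ one at a time, each minimizing $\sum_{\xi\ne0}2^{n_\xi}$. A uniform choice multiplies this sum by $1+1/Q$ in expectation. At the end, therefore,
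$$n_\xi\le k\log_2Q+(L/Q)\log_2e\le\alpha L/4.$$

Map the input $x$ to $\sum_lx_la_l$. For each $\xi\ne0$, at least $\alpha L/4$ of the random bits have $\langle\xi,a_l\rangle\ne0$. Each contributes a factor of modulus at most $1-c$ to the expectation of the character $\xi$, where $c=c(\alpha,Q)>0$.

For large $C$, every nontrivial character thus has expectation of modulus at most $\alpha Q^{-k}/2$. By Fourier inversion, the sum is within distance $\alpha/2$ of uniform. Compose with a map onto $[M]^m$ whose fibers differ in size by at most one. This adds at most $M^m/Q^k\le\alpha/2$ to the distance. □

## 7 Conclusion

For bounded models in high dimension, we have determined the number of evaluations needed to find a salient feature group to additive error $\varepsilon$, up to factors polynomial in $t$ and $\log(1/\varepsilon)$. The cost splits into two parts. Detecting a valuable group costs about $(2/\varepsilon)^t$ and is independent of the dimension. Naming its members costs about $\varepsilon^{-2}\log d$. The algorithm applies equally to forests with majority voting, boosted trees with a bounded link function, deep forests and neural networks with bounded outputs.

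The results are worst-case statements. The constants are not optimized, and we report no experiments. It remains open to find the exact polynomial factors in Eq. (2), and to identify properties of trained models under which large groups can be searched efficiently.
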